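# Singular Value Decompositions of Diffeomorphisms and a Horn Theorem up to Bounded Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In information geometry, volume preserving diffeomorphisms play the role of orthogonal matrices. The singular values of a diffeomorphism are then the rearranged values of its Jacobian determinant. We study what they determine, for smooth orientation preserving diffeomorphisms of a closed, connected, oriented manifold of dimension at least two.

On the torus, a singular value decomposition with one diagonal factor need not exist, but three diagonal factors always suffice. Our main result is a converse of Horn's inequality for products. Fix any diffeomorphism $\sigma$ that does not preserve volume. The number of copies of $\sigma$ needed to build a given diffeomorphism exactly, with volume preserving maps in between, is determined by singular values up to an additive constant depending on $\sigma$.

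It follows that the volume preserving diffeomorphisms form a maximal subgroup. We also prove that every intrinsic, $C^\infty$-continuous, diffeomorphism invariant distance between densities satisfies the data processing inequality.

## 1. Introduction

The singular values of a matrix determine it up to orthogonal factors. They also determine which matrices occur as products of given ones with orthogonal factors inserted. The first necessary conditions are due to Horn [12], and the full answer follows from work of Klyachko [14] and Knutson and Tao [15].

Modin [18] derived the spectral and singular value decompositions from the Fisher–Rao geometry of Gaussian distributions. In [18, §4.2.2] he asked for an infinite-dimensional counterpart, with positive definite matrices replaced by smooth densities, for example on a torus. There is an obvious candidate for the spectrum, but it ignores all derivatives of a density and the topology of its level sets. We show that it nevertheless governs exact smooth factorizations, up to a bounded number of factors.

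We begin with the objects involved. Throughout, $M$ is a closed, connected, oriented manifold of dimension $n\ge2$, and all diffeomorphisms are smooth and preserve orientation. Let $\mathrm{Dens}(M)$ be the space of positive smooth $n$-forms of mass one. Fix $\mu\in\mathrm{Dens}(M)$. The analogue of the orthogonal group is
$$K=\{U\in\mathrm{Diff}(M)\mid U^*\mu=\mu\}.$$

Let $J_\varphi=\varphi^*\mu/\mu$. The *singular values* of $\varphi$ are the values of the decreasing rearrangement $J_\varphi^\downarrow$ on $[0,1]$. We encode them in the concave increasing function
$$L_\varphi(s)=\int_0^sJ^\downarrow_\varphi=\max\{\mu(\varphi(E))\mid \mu(E)=s\},$$
which depends only on the double coset $K\varphi K$. It corresponds to the product of the $k$ largest singular values of a matrix, which is the maximal expansion of $k$-dimensional volume. The definition immediately gives the analogue of Horn's inequality:
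$$\varphi\in K\sigma_NK\cdots K\sigma_1K\quad\Longrightarrow\quad L_\varphi\le L_{\sigma_N}\circ\cdots\circ L_{\sigma_1}.\tag{1}$$
Our main concern is the converse.

Errors are measured by Hilbert's projective distance and the logarithmic condition number,
$$d_H(\lambda,\nu)=\operatorname{osc}\log(\nu/\lambda),\qquad \|\varphi\|=\operatorname{osc}\log J_\varphi,$$
where $\operatorname{osc}=\sup-\inf$. Since densities have mass one, $\sup|\log(\nu/\lambda)|\le d_H(\lambda,\nu)$. Also $\|\varphi\psi\|\le\|\varphi\|+\|\psi\|$ and $\|\varphi^{-1}\|=\|\varphi\|$.

### 1.1. Contributions

Under the standing assumptions above, we prove the following.

- On $\mathbb T^n$ there is a singular value decomposition with three factors that each act on one coordinate. For such factors, three is optimal when $n\ge3$ (Theorem 2.4).
- For a fixed factor $\sigma\notin K$, the converse of (1) holds after adding a number of factors that depends on $\sigma$ but not on $\varphi$ or $N$ (Theorem 3.1).
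- For arbitrary factors, the converse of (1) holds up to a remainder whose Jacobian has an explicit bound independent of $N$ (Theorem 3.2).
- The group $K$ is a maximal subsemigroup of $\mathrm{Diff}(M)$ (Corollary 1).
- Every intrinsic, $C^\infty$-continuous, invariant distance on $\mathrm{Dens}(M)$ is contracted by Markov kernels (Theorem 4.1).

We do not classify the double cosets, and we give no explicit value for the additive constant.

The closest earlier results concern the *linear* action of diffeomorphisms on functions.

- Bloch, Flaschka and Ratiu [4] used rearrangements as spectra in a convexity theorem for the annulus. Izosimov, Khesin and Mousavi [13] classified simple Morse functions on surfaces up to area preserving maps.
- Invariant norms and convex functionals on Hamiltonians were studied by Ostrover and Wagner [20], Buhovsky and Ostrover [6], and Lempert [16].
- Buhovsky and Stokić [7] wrote any Hamiltonian of mean zero as a sum of pullbacks of a fixed nonzero one, with the number of terms controlled by the uniform norm. Theorem 3.3 below is a nonlinear counterpart for volume forms. The idea of cutting a function into small cubes and rearranging them comes from [6].

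Le Roux [17] proved maximality of the measure preserving homeomorphisms among *closed* subgroups. Bauer, Bruveris and Michor [2] showed that invariant smooth Riemannian metrics on $\mathrm{Dens}(M)$ are multiples of the Fisher–Rao metric. On the Wasserstein side of [18], Abdelgalil and Georgiou [1] factor diffeomorphisms isotopic to the identity into finitely many optimal transport maps.

## 2. Double cosets and singular value decompositions

### 2.1. Chains of densities

By Moser's theorem [19], $\varphi\mapsto\varphi^*\mu$ maps $\mathrm{Diff}(M)$ onto $\mathrm{Dens}(M)$. We use this projection to turn factorizations into chains.

Write $(\lambda,\nu)\cong(\lambda',\nu')$ if one diffeomorphism pulls back the first pair to the second. Call $(\lambda,\nu)$ a *$\sigma$-step* if $(\lambda,\nu)\cong(\mu,\sigma^*\mu)$. With $a=\log J_\sigma$, this means that
$$\nu=e^{a\circ\Psi}\lambda\quad\text{for a diffeomorphism }\Psi\text{ with }\Psi^*\mu=\lambda.\tag{2}$$
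The pair $(\phi^*\mu,\phi'^*\mu)$ is a $\sigma$-step exactly when $\phi'\in K\sigma K\phi$. Hence $\varphi\in K\sigma_NK\cdots K\sigma_1K$ if and only if there is a *chain*
$$\mu=\mu_0,\ \mu_1,\ \dots,\ \mu_N=\varphi^*\mu$$
in which $(\mu_{j-1},\mu_j)$ is a $\sigma_j$-step.

A chain can be bent at its vertices. If $u_j^*\mu_j=\mu_j$ for all $j$, then
$$\mu_j'=(u_j\cdots u_0)^*\mu_j\tag{3}$$
is another chain starting at $\mu_0$, because $(\mu'_{j-1},\mu'_j)=(u_{j-1}\cdots u_0)^*(\mu_{j-1},\mu_j)$.

### 2.2. Variants of Moser's theorem

We use the disc theorem [11, Ch. 8]: in a connected manifold of dimension at least two, any two orientation preserving embeddings of a finite disjoint union of closed discs differ by a compactly supported diffeomorphism. Closed cubes count as discs, since they can be slightly enlarged.

We also recall that a compactly supported function of mean zero on an open cube is the divergence of a compactly supported vector field. Integration in one variable at a time gives a solution operator that is linear and bounded in the uniform norm, and that respects smooth dependence on parameters.

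**Lemma 2.1.** *Let $\lambda,\nu$ be positive forms on a connected oriented $n$-manifold $W$. Suppose that $\nu-\lambda$ has compact support and integral zero.*

*(a) There is a compactly supported diffeomorphism $g$ with $g^*\nu=\lambda$.*

*(b) Suppose that $W$ is open in $\mathbb R^n$ or $\mathbb T^n$, and $\nu-\lambda=(\nabla\cdot X)\,dx$ with $X$ compactly supported. Then $g$ can be taken as the time-one map of $-X/\rho_s$, where $\rho_s\,dx=(1-s)\lambda+s\nu$. In particular, $(\lambda,v\lambda)\cong(\nu,v\nu)$ for every positive function $v$ with $X\cdot\nabla v=0$.*

*(c) Let $\iota$ embed a neighborhood of finitely many disjoint closed discs of $W$ into $W$, with $\iota^*\nu=\lambda$. Then $g$ in (a) can be chosen equal to $\iota$ near the discs.*

*Proof.* Parts (a) and (b) are Moser's argument [19]. For (c), extend $\iota$ by the disc theorem. Then apply (a) in the complement of the discs, which is connected. ∎

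The next lemma is a smooth version of a fact known for homeomorphisms [10]. We fix an auxiliary Riemannian metric on $M$.

**Lemma 2.2.** *If $\nu_k\in\mathrm{Dens}(M)$ converge weakly to $\mu$, then there are diffeomorphisms $g_k$, converging uniformly to the identity, with $(g_k)_*\nu_k=\mu$.*

*Proof.* Fix $\delta>0$. Cover $M$ by connected open sets $W_1,\dots,W_m$ of diameter less than $\delta$, listed in $n+1$ consecutive groups of pairwise disjoint sets. The open stars in the barycentric subdivision of a fine triangulation will do. Take a subordinate partition of unity with all $\chi_i\not\equiv0$. On the hyperplane $\sum t_i=0$, consider the convex function
$$\Phi_\nu(t)=\int\log\Big(\sum_ie^{t_i}\chi_i\Big)\nu-\sum_it_i\int\chi_i\,\mu .$$
By Jensen's inequality and connectedness of $M$, the function $\Phi_\mu$ has a strict minimum at $0$. Since $\Phi_{\nu_k}\to\Phi_\mu$ locally uniformly, $\Phi_{\nu_k}$ has a critical point $t$ for large $k$. The partition of unity $\chi_i'=e^{t_i}\chi_i/\sum_l e^{t_l}\chi_l$ then satisfies $\int\chi_i'\nu_k=\int\chi_i\mu$.

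The densities
$$\sum_{i\le l}\chi_i\mu+\sum_{i>l}\chi_i'\nu_k,\qquad l=0,\dots,m,$$
lead from $\nu_k$ to $\mu$, and consecutive ones differ only inside one $W_l$. Compose the diffeomorphisms given by Lemma 2.1(a). The result moves each point by at most $(n+1)\delta$. ∎

**Lemma 2.3.** *Let $B_1,\dots,B_m$ be interiors of closed coordinate cubes, covering $M$, and let $\lambda\in\mathrm{Dens}(M)$. Every density $\nu$ with $d_H(\lambda,\nu)$ sufficiently small can be written $\nu=(g_m\cdots g_1)^*\lambda$, with $g_i$ compactly supported in $B_i$. As $d_H(\lambda,\nu)\to0$, the Jacobian of $g_i$ with respect to any fixed density tends uniformly to $1$.*

*Proof.* Use a partition of unity, and transfer masses with fixed bump functions in the overlaps, to write $\nu-\lambda=\sum\omega_i$. Here $\omega_i$ has compact support in $B_i$, integral zero, and uniform norm $O(d_H(\lambda,\nu))$.

Put $\nu_i=\lambda+\sum_{l\ge i}\omega_l$. Lemma 2.1(b) gives $g_i$, uniformly close to the identity, with $g_i^*\nu_{i+1}=\nu_i$. Thus $g_i^*\lambda/\lambda$ is uniformly close to $1$. For another density $w\lambda$, the Jacobian is multiplied by $w\circ g_i/w$, which is also uniformly close to $1$. ∎

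### 2.3. Singular value decomposition on the torus

Let $M=\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $\mu=dx$, and write $x=(x_1,x')$. A diffeomorphism is *diagonal* if it has the form $(s_1(x_1),\dots,s_n(x_n))$. It is *one-dimensional* if it has the form $(s(x_1),x')$.

**Theorem 2.4 (Singular value decomposition).** *Let $n\ge2$.*

*(a) Every $\varphi\in\mathrm{Diff}(\mathbb T^n)$ can be written*
$$\varphi=U_3\Sigma_3U_2\Sigma_2U_1\Sigma_1U_0$$
*with $U_j\in K$ and $\Sigma_j$ one-dimensional.*

*(b) If $n\ge3$, two one-dimensional factors do not always suffice.*

*(c) There is a nonempty $C^1$-open set of diffeomorphisms that are not of the form $U\Sigma V$ with $U,V\in K$ and $\Sigma$ diagonal.*

*Proof.* Put $f=\log J_\varphi$.

(a) Suppose first that $\nu/\lambda$ depends only on $x_1$. The difference between $\lambda$ and its average over $x'$ is the divergence of a field with vanishing first component. By Lemma 2.1(b), the pair $(\lambda,\nu)$ is therefore equivalent to a pair depending only on $x_1$. Reparametrizing the circle shows that it is a $\Sigma$-step for a one-dimensional $\Sigma$.

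Let $c_j(x_1)=\cos2\pi(x_1+j/3)$, so that $c_1+c_2+c_3=0$. Choose a partition of unity $\chi_1,\chi_2,\chi_3$ on the circle, with $\chi_j=0$ near the critical points of $c_j$. The functions
$$f_j=Tc_j(x_1)+\chi_j(x_1)f$$
add up to $f$. For large $T$ we can solve $f_j=Tc_j\circ y_j$ with $y_j$ $C^1$-close to $x_1$. Then $(y_j,x')$ is a diffeomorphism, and in these coordinates $f_j$ depends only on the first variable. The densities $\mu_j\propto e^{f_1+\dots+f_j}\mu$ form the required chain.

(b) With two factors, $f=f_1+f_2$, where each $f_i$ depends only on the first coordinate after a diffeomorphism. There are thus homologically nontrivial $(n-1)$-tori $T_1,T_2$ such that $f_1$ is maximal on $T_1$ and $f_2$ is minimal on $T_2$. Hence
$$\min_{T_1}f\ge\max f_1+\min f_2\ge\max_{T_2}f.$$
Take $f=c+\sum_i\cos2\pi x_i$, with $c$ a normalizing constant. Each of the two tori meets every coordinate circle in some direction. Using the circles through the minimum and the maximum of $f$, we get $\min_{T_1}f\le c+2-n$ and $\max_{T_2}f\ge c+n-2$. This is impossible for $n\ge3$.

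(c) If $\varphi=U\Sigma V$, then $f\circ V^{-1}=\sum f_i(x_i)$, and some $f_i$ has oscillation at most $\frac12\operatorname{osc}f$. So the set $\{f\ge\frac12(\max f+\min f)\}$ contains a noncontractible loop. The condition that this set lie in a given open disc is $C^1$-open in $\varphi$. It holds when $f$ is a constant plus a nonnegative, nonzero bump function supported in that disc. ∎

## 3. Horn's problem for diffeomorphisms

Theorem 2.4 shows that the topology of the level sets of $J_\varphi$ obstructs short factorizations. We now return to a general $M$ and prove that such obstructions cost only a bounded number of factors. Write $L^{\circ N}$ for the $N$-fold composition of $L$.

**Theorem 3.1 (Horn theorem).** *For every $\sigma\in\mathrm{Diff}(M)\setminus K$ there is an integer $C$ such that, for all $N\ge0$ and all $\varphi\in\mathrm{Diff}(M)$,*
$$L_\varphi\le L_\sigma^{\circ N}\quad\Longrightarrow\quad\varphi\in(K\sigma K)^{N+C}.$$

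Together with (1), this determines the least number of copies of $\sigma$ needed for $\varphi$ to within $C$.

**Example 1.** Let $M$ be the Riemann sphere with normalized area, and let $\sigma(z)=e^{\tau/2}z$ with $\tau>0$. Put $\operatorname{odds}(E)=\mu(E)/(1-\mu(E))$. The caps $|z|<r$ are the sets that $\sigma$ expands most, and their odds are $r^2$. Thus $L_\sigma$ multiplies odds by $e^\tau$. The number of dilations needed to build $\varphi$ from area preserving maps is therefore
$$\frac1\tau\sup_{0<\mu(E)<1}\log\frac{\operatorname{odds}(\varphi(E))}{\operatorname{odds}(E)}+O(1),$$
with an error bounded independently of $\varphi$.

Theorem 3.1 rests on two results.

**Theorem 3.2 (Horn theorem with remainder).** *Let $\sigma_1,\dots,\sigma_N\in\mathrm{Diff}(M)$ and $D>\max_j\|\sigma_j\|$. If $L_\varphi\le L_{\sigma_N}\circ\dots\circ L_{\sigma_1}$, then*
$$\varphi\in\psi\,K\sigma_NK\cdots K\sigma_1K$$
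*for a diffeomorphism $\psi$ with $\sup|\log J_\psi|\le(n+1)D$.*

**Theorem 3.3 (Bounded generation).** *For every $\sigma\in\mathrm{Diff}(M)\setminus K$ there is a constant $C_0$ such that $\varphi\in(K\sigma K)^N$ whenever $N\ge C_0(1+\|\varphi\|)$.*

*Proof of Theorem 3.1.* Apply Theorem 3.2 with $D=2\|\sigma\|$. The remainder satisfies $\|\psi\|\le4(n+1)\|\sigma\|$. (If $N=0$, then $\varphi\in K$ and we take $\psi=\varphi$.) Now apply Theorem 3.3 to $\psi$. ∎

Theorem 3.3 also gives the following.

**Corollary 1.** *Every subsemigroup of $\mathrm{Diff}(M)$ that strictly contains $K$ equals $\mathrm{Diff}(M)$. In particular, $K$ is a maximal subgroup.*

**Remark 1.** The assumption $n\ge2$ is needed, since on the circle $\mathrm{PSL}(2,\mathbb R)$ is an intermediate subgroup. The constant $C$ must depend on $\sigma$. Indeed, let $a=\log J_\sigma$. If the identity lies in $(K\sigma K)^N$ with $N\ge1$, the chain rule gives $\max a+(N-1)\min a\le0$, and $\max a/|\min a|$ can be arbitrarily large.

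We prove Theorem 3.2 in §3.1–3.2 and Theorem 3.3 in §3.3–3.4.

### 3.1. Chains in the measurable category

Statements about measurable functions are understood almost everywhere. The *quantile function* of a finite measure on $\mathbb R$ is the nondecreasing function on $(0,\text{mass})$ that has this measure as its law. By Ryff's theorem [22], a bounded function on a nonatomic finite measure space is the composition of its quantile function with a measure preserving map.

**Lemma 3.4.** *(a) Let $S$ be a bounded function on a nonatomic finite measure space $(E,\lambda)$. Let $\pi$ be a compactly supported measure on $\mathbb R$ of the same mass. Then there is a function $A$ with $A_*\lambda=\pi$ and*
$$\operatorname{osc}(S+A)\le\max(\operatorname{osc}S,\operatorname{osc}A).$$

*(b) Let $a\in C^\infty(M)$. If probability measures on the interval $a(M)$ converge weakly to $a_*\mu$, then their quantile functions converge uniformly.*

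*Proof.* (a) Write $S=q\circ T$, with $q$ nondecreasing and $T$ measure preserving. Let $A=q'\circ T$, where $q'$ is nonincreasing with law $\pi$. The increments of $q$ and $q'$ have opposite signs, which gives the bound. This opposite ordering is the step of the rearrangement algorithm in [21].

(b) The support of $a_*\mu$ is the whole interval $a(M)$. Its quantile function therefore extends to a continuous map of $[0,1]$ onto $a(M)$. The other quantile functions are monotone, take values in $a(M)$, and converge to it on $(0,1)$. Such convergence is uniform. ∎

**Lemma 3.5.** *In the setting of Theorem 3.2, put $a_j=\log J_{\sigma_j}$ and $f=\log J_\varphi$. There are bounded measurable functions $A_1,\dots,A_N$ on $M$, with partial sums $S_j$ and $S_0=0$, such that the $\lambda_j=e^{S_j}\mu$ are probability measures and*
$$(A_j)_*\lambda_{j-1}=(a_j)_*\mu,\qquad |S_N-f|\le D.$$

*Proof.* Let $P_j=L_{\sigma_j}\circ\dots\circ L_{\sigma_1}$ and $P_0=\mathrm{id}$. The measures $dP_j$ on $[0,1]$ form an extremal chain, like the one used for group privacy in [9]. Indeed, the function
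$$\bar A_j=\log\frac{dP_j}{dP_{j-1}}=\log L'_{\sigma_j}\circ P_{j-1}$$
has law $(a_j)_*\mu$ under $dP_{j-1}$.

Since $P_N$ is concave, the hypothesis $L_\varphi\le P_N$ says that $P_N'$ majorizes $J_\varphi$. By Blackwell's theorem [3], there is then a Markov kernel from $[0,1]$ to $M$ that sends $dP_0$ to $\mu$ and $dP_N$ to $\varphi^*\mu$.

Let $D_0=\max\|\sigma_j\|$. Partition $M$ into finitely many sets $E$ of positive measure on which $\operatorname{osc}f\le D-D_0$. Let $\kappa_E(s)$ be the probability that the kernel sends $s$ into $E$.

We construct $A_j$ on each $E$ by induction, keeping $\lambda_j(E)=\int\kappa_E\,dP_j$. Given $S_{j-1}$, apply Lemma 3.4(a) on $(E,\lambda_{j-1})$ with
$$\pi=(\bar A_j)_*(\kappa_E\,dP_{j-1}).$$
Then $\lambda_j(E)=\int e^y\,d\pi(y)=\int\kappa_E\,dP_j$, and $S_j$ has oscillation at most $D_0$ on $E$. Summing over $E$ gives the required laws.

Finally, $\int_Ee^{S_N}\mu=\int_Ee^f\mu$. So $0$ lies between the infimum and the supremum of $S_N-f$ on $E$, and this function has oscillation at most $D$ there. ∎

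### 3.2. Chains in the smooth category

Measure preserving maps can be approximated by diffeomorphisms outside a set of small measure (see [5]). Since we need a uniform estimate, we arrange that no point belongs to more than $n$ of the exceptional sets.

Let $H_k$ be the heat semigroup at time $1/k$. It preserves order and constants. As $k\to\infty$ it converges to the identity in $L^1$, and uniformly on each continuous function.

**Lemma 3.6.** *Let $a_1,\dots,a_N\in C^\infty(M)$ have oscillation at most $D_0$. Let $\lambda_0,\dots,\lambda_{N-1}$ be probability measures whose densities are bounded above and below by positive constants. Suppose that*
$$(A_j)_*\lambda_{j-1}=(a_j)_*\mu,\qquad\Big|\sum_jA_j-f\Big|\le R,$$
*with $f$ continuous. Then there are smooth functions $a_j^k$, with values in $a_j(M)$, such that as $k\to\infty$:*

1. *$a_j^k\to A_j$ in measure;*
2. *$\sup|\sum_ja_j^k-f|\le R+nD_0+o(1)$;*
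3. *if $\lambda^k\in\mathrm{Dens}(M)$ converge to $\lambda_{j-1}$ in total variation, then there are diffeomorphisms $\Psi^k$ with $(\Psi^k)^*\mu=\lambda^k$ and $\sup|a_j\circ\Psi^k-a_j^k|\to0$.*

*Proof.* The smooth functions $H_kA_j$ take values in $a_j(M)$ and converge to $A_j$ in measure. They satisfy $\sup|\sum_jH_kA_j-f|\le R+o(1)$.

For each $k$, choose $N$ triangulations so fine that every $n$-simplex has $\mu$-mass at most $1/k$, and every $H_kA_j$ oscillates by at most $1/k$ on it. Put them in general position, so that any $n+1$ of their $(n-1)$-skeleta have empty intersection. Small neighborhoods of the skeleta have the same property. We can therefore choose a large closed disc inside each open $n$-simplex so that the resulting families $\mathcal D_1^k,\dots,\mathcal D_N^k$ satisfy:

- each family covers $\mu$-mass at least $1-1/k$;
- each point of $M$ is missed by at most $n$ families.

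Fix $j$. We assign a point $y_\Delta\in M$ to each $\Delta\in\mathcal D_j^k$. Partition $M$ into small sets $E_i$ of positive measure, with marked points $y_i\in E_i$, and order them by increasing $a_j(y_i)$. Order the discs by the value of $H_kA_j$ at a marked point. Lay out both lists along $[0,1]$, the first with lengths $\mu(E_i)$ and the second with lengths proportional to $\lambda_{j-1}(\Delta)$. Put $y_\Delta=y_i$ if the interval of $E_i$ contains the midpoint of the interval of $\Delta$.

If the partition $(E_i)$ is refined sufficiently slowly as $k\to\infty$, then
$$\sum_\Delta\lambda_{j-1}(\Delta)\,\delta_{y_\Delta}\to\mu\quad\text{weakly}.$$
The two ordered lists of values are quantile functions of measures on $a_j(M)$ that converge weakly to $(a_j)_*\mu$. By Lemma 3.4(b), $|a_j(y_\Delta)-H_kA_j|\le o(1)$ on $\Delta$, uniformly over the discs.

By the disc theorem there is a diffeomorphism $\Phi_j^k$ that sends each $\Delta$ to within $1/k$ of $y_\Delta$. Set $a_j^k=a_j\circ\Phi_j^k$. Then $|a_j^k-H_kA_j|$ is $o(1)$ on the discs and at most $D_0$ everywhere. This proves 1 and 2.

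For 3, note that $(\Phi_j^k)_*\lambda^k\to\mu$ weakly. Take $\Psi^k=g_k\circ\Phi_j^k$, with $g_k$ from Lemma 2.2. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.6 to the measurable chain of Lemma 3.5, with $R=D$ and $D_0=\max\|\sigma_j\|$. Put $\mu_0^k=\mu$. Suppose that $\mu^k_{j-1}\to\lambda_{j-1}$ in total variation. Take $\Psi_j^k$ from property 3 and define
$$\mu_j^k=e^{a_j\circ\Psi_j^k}\mu_{j-1}^k .$$
This is a $\sigma_j$-step by (2), and $\mu_j^k\to\lambda_j$ in total variation by property 1.

Thus $\mu_N^k=\phi^*\mu$ for some $\phi\in K\sigma_NK\cdots K\sigma_1K$. By property 2,
$$\sup|\log(\varphi^*\mu/\phi^*\mu)|\le D+nD_0+o(1).$$
For large $k$ the right side is at most $(n+1)D$, and we take $\psi=\varphi\phi^{-1}$. ∎

### 3.3. Local factorization

To remove the remainder we need exact factorizations under a bound on the Jacobian alone. We first obtain them in a local model.

Let $\Omega\subset\mathbb R^n$ be an open ball centered at the origin, and put
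$$\alpha=dx,\qquad\beta=ce^{tx_1}dx,\qquad c,t>0.$$
In this subsection all diffeomorphisms have compact support in $\Omega$, and $\cong$ refers to such diffeomorphisms. Let $G_\alpha$ and $G_\beta$ be the groups preserving $\alpha$ and $\beta$.

Write $\alpha'\sim\alpha''$ if there is a form $\beta'$ with
$$(\alpha',\beta')\cong(\alpha,\beta)\cong(\alpha'',\beta').$$
This relation is symmetric and invariant under diffeomorphisms. If $\alpha\sim g^*\alpha$, then $(\alpha,\beta')=u^*(\alpha,\beta)$ and $(g^*\alpha,\beta')=w^*(\alpha,\beta)$ for some $u,w$. Hence
$$g=(gw^{-1})(wu^{-1})u\in G_\alpha G_\beta G_\alpha.$$
By invariance, if $m$ such relations link $\alpha$ to $g^*\alpha$, then $g\in(G_\alpha G_\beta G_\alpha)^m$.

Fix $r>0$ such that $Q=(-4r,4r)^n$ has closure in $\Omega$, and let $B=(0,r)^n$. These cubes do not depend on $c$ or $t$.

**Lemma 3.7.** *There is $\varepsilon_1>0$ with the following property. If $h\in C_c^\infty(Q)$ satisfies $\int(e^h-1)\,dx=0$ and $|\partial_1h|\le\varepsilon_1$, then $\alpha\sim\alpha'\sim e^h\alpha$ for some $\alpha'$.*

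*Proof.* For small $\varepsilon_1$, the map $x\mapsto(x_1-h(x)/t,\,x')$ is a diffeomorphism supported in $Q$. It pushes the pair $(e^h\alpha,\beta)$ forward to
$$\big((1+\eta_0)\alpha,\,(1+\eta_0)\beta\big),\qquad\eta_0\in C_c^\infty(Q),\quad\sup|\eta_0|=O(\varepsilon_1).$$
Let $p(x_1)=\int\eta_0\,dx'$. Conservation of the two masses gives $\int p\,dx_1=\int e^{tx_1}p\,dx_1=0$. Therefore the equation $F''+tF'=p$ has a solution with compact support in $(-4r,4r)$, determined by
$$F'(x_1)=e^{-tx_1}\int_{-\infty}^{x_1}e^{ts}p(s)\,ds.$$
In particular, $\sup|F'|=O(\varepsilon_1)$.

Fix a bump function $\chi(x')$ of integral one on the cross-section of $Q$, and define
$$\eta=\partial_1(\partial_1+\partial_2+t)(F\chi)=p\chi+F'\partial_2\chi .$$
For small $\varepsilon_1$ we have $1+\eta>0$.

Rotating the $(x_1,x_2)$-plane through an angle that depends on $|x|$ gives an element $\vartheta\in G_\alpha$ with $x_1\circ\vartheta=x_2$ on $Q$. Put $\tilde\beta=\vartheta^*\beta$, so that $(\alpha,\tilde\beta)\cong(\alpha,\beta)$. Set
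$$\gamma=(1+\eta)\alpha,\qquad\beta_1=(1+\eta)\beta,\qquad\beta_2=(1+\eta)\tilde\beta .$$
We apply Lemma 2.1(b) three times, with vector fields supported in $Q$.

First, $\int(\eta-\eta_0)\,dx'=0$ for every $x_1$. So $\eta-\eta_0$ is the divergence of a field tangent to the level sets of $x_1$, and
$$(e^h\alpha,\beta)\cong(\gamma,\beta_1).\tag{4}$$

Second, $\eta$ is by definition the divergence of a field parallel to $e_1$. On $Q$, the ratio $\tilde\beta/\alpha$ depends only on $x_2$. Hence
$$(\gamma,\beta_2)\cong(\alpha,\tilde\beta)\cong(\alpha,\beta).\tag{5}$$

Third, $e^{tx_1}\eta=(\partial_1+\partial_2)(e^{tx_1}F'\chi)$. On $Q$, the ratio $\tilde\beta/\beta$ depends only on $x_2-x_1$. Hence $(\beta_1,\beta_2)=g^*(\beta,\tilde\beta)$ for some $g$.

Both $(g^*\alpha,\beta_1)$ and $(g^*\alpha,\beta_2)$ are thus equivalent to $(\alpha,\beta)$. With (5) this gives $\gamma\sim g^*\alpha$. Let $\alpha'$ be the image of $g^*\alpha$ under the equivalence (4). Then $e^h\alpha\sim\alpha'$ and $(\alpha',\beta)\cong(\alpha,\beta)$. The latter implies $\alpha'\sim\alpha$. ∎

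We now remove the condition on the derivative by stretching small cubes into long thin boxes.

**Lemma 3.8.** *There is $\varepsilon_2>0$ such that every diffeomorphism $g$ with compact support in $B$ and $|\det Dg-1|\le\varepsilon_2$ belongs to $(G_\alpha G_\beta G_\alpha)^{2n+2}$.*

*Proof.* Put $p=\det Dg-1$, so that $\int p=0$. Fix a bump function $\zeta$ of integral one, supported in the interior of $Z_0=[2r,3r]^n$.

The open cells of the $n+1$ grids $\mathbb Z^n+\frac{i}{n+1}(1,\dots,1)$ cover $\mathbb R^n$. Fix a subordinate periodic partition of unity $\chi_0,\dots,\chi_n$. Each $\chi_i$ is supported inside disjoint closed cubes of a fixed side $\theta<1$. For small $\delta>0$ define
$$p_i=p\,\chi_i(\cdot/\delta)-\zeta\int p\,\chi_i(\cdot/\delta),\qquad \alpha_i=\rho_i\,dx=(1+p_0+\dots+p_{i-1})\,dx .$$
Then $\int p_i=0$, $\alpha_0=\alpha$ and $\alpha_{n+1}=g^*\alpha$. For small $\varepsilon_2$ we have $\frac12\le\rho_i\le2$.

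The function $h_i=\log(\alpha_{i+1}/\alpha_i)$ is supported in $Z_0$ and in finitely many disjoint cubes of side $\theta\delta$, which lie in $B$ when $\delta$ is small. Require also $\delta\sup|\nabla p|\le\varepsilon_2$. On each of these cubes, including $Z_0$, we then have
$$|\partial_1h_i|\le C_1\varepsilon_2/\ell,$$
where $\ell$ is the side of the cube and $C_1$ does not depend on $g$.

With the origin placed at the lowest corner of such a cube, consider the embedding
$$x\longmapsto\Big(\frac r\ell\int_0^{x_1}\rho_i(s,x')\,ds,\ \ (\ell/r)^{1/(n-1)}x'\Big).$$
It pulls back $dx$ to $\alpha_i$. Its image lies in the product of $[0,2r]$ and a cube of $(n-1)$-volume $\ell^n/r$. For $Z_0$ this cross-section has side $r$. The other cross-sections are congruent, have total volume at most $r^{n-1}$, and shrink as $\delta\to0$. So for small $\delta$ the images can be translated to be disjoint inside $Q$.

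By Lemma 2.1(c), these embeddings extend to a diffeomorphism $\Psi$ with $\Psi^*\alpha=\alpha_i$. They send lines parallel to $e_1$ to such lines. Hence $h=h_i\circ\Psi^{-1}\in C_c^\infty(Q)$ satisfies $|\partial_1h|\le2C_1\varepsilon_2/r$.

For small $\varepsilon_2$, Lemma 3.7 links $\alpha$ to $e^h\alpha$ by two relations. Pulling back by $\Psi$ links $\alpha_i$ to $\alpha_{i+1}$ in the same way. Altogether $2n+2$ relations link $\alpha$ to $g^*\alpha$. ∎

### 3.4. Closing a chain

Fix $\sigma\notin K$. Write $\lambda\Rightarrow_q\nu$ if a chain of exactly $q$ $\sigma$-steps leads from $\lambda$ to $\nu$. This relation is invariant under diffeomorphisms. We first show that chains reach some $d_H$-ball, and then that they reach a ball around their starting point.

**Lemma 3.9.** *There are an integer $q$ and a density $\lambda$ such that $\mu\Rightarrow_q\nu$ whenever $d_H(\lambda,\nu)$ is sufficiently small.*

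*Proof. Step 1: one block.* The function $a=\log J_\sigma$ takes both signs. By Sard's theorem there is $s$ such that $s$ and $-s$ are both attained regular values.

Near a point where $a=s$, choose coordinates with $x_1=a-s$ and $\mu=dx$. This can be done by adjusting $x_2$. In these coordinates, $(\mu,\sigma^*\mu)=(\alpha,\beta)$ with $c=e^s$ and $t=1$. Near a point where $a=-s$, choose instead $x_1=-a-s$ and $\sigma^*\mu=dx$. There the pair is $(\beta,\alpha)$.

Take a ball $\Omega$ whose closure lies in both charts, and regard it as a subset of $M$ through the first. By Lemma 2.1(c) and (2), any density equal to $\alpha$ near $\overline\Omega$ admits a $\sigma$-step to a density equal to $\beta$ there. The same holds with $\alpha$ and $\beta$ exchanged. So, with $q_0=4n+4$, there is a chain $\mu=\mu_0,\dots,\mu_{q_0}$ whose members equal $\alpha$ and $\beta$ alternately on $\Omega$.

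Write $\mu_{q_0}=e^b\mu$, so that $b=0$ on $\Omega$. Any $g$ as in Lemma 3.8 is a product $u_{q_0}\cdots u_0$ with $u_j^*\mu_j=\mu_j$. By (3),
$$\mu\Rightarrow_{q_0}g^*(e^b\mu).\tag{6}$$

*Step 2: placing the blocks.* Cover $M$ by the interiors of closed coordinate cubes $\Delta_1,\dots,\Delta_m$ with $\mu(\Delta_l)<\mu(B)$. Starting from $\lambda_0=\mu$, we construct diffeomorphisms $\Psi_i$ and densities $\lambda_i=e^{b\circ\Psi_i}\lambda_{i-1}$ such that
$$\Psi_i^*\mu=\lambda_{i-1},\qquad\Psi_i(\Delta_i)\subset B,\qquad\lambda_i(\Delta_l)<\mu(B)\ \text{ for all }l.$$

Suppose that $\lambda_{i-1}$ is given. Embed $\Delta_i$ in $B$. Since $\lambda_{i-1}(\Delta_i)<\mu(B)$, the pushed forward form extends to a positive form on $B$ of mass $\mu(B)$ that equals $\mu$ near $\partial B$. By Lemma 2.1(a), we obtain an embedding $T\colon\Delta_i\to B$ with $T^*\mu=\lambda_{i-1}$.

The cubes $\Delta_l$ partition $M\setminus\Delta_i$ into finitely many sets $E$. Extend $T$ measurably so that it sends each $\lambda_{i-1}|_E$ to a multiple of $\mu|_{M\setminus T(\Delta_i)}$. Then $T_*\lambda_{i-1}=\mu$. The function $e^b$ equals one on $T(\Delta_i)$ and has mean one on its complement. Therefore $e^{b\circ T}\lambda_{i-1}$ and $\lambda_{i-1}$ give the same mass to every $\Delta_l$.

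Outside $\Delta_i$, approximate $T$ in measure by maps that are constant on each of finitely many disjoint closed discs filling most of $M\setminus\Delta_i$. The disc theorem then gives diffeomorphisms that equal $T$ on $\Delta_i$ and converge to $T$ in measure. By Lemma 2.2, uniformly small corrections make them send $\lambda_{i-1}$ exactly to $\mu$. A sufficiently late member of this sequence serves as $\Psi_i$.

*Step 3: concatenation.* Let $g_i$ be supported in the interior of $\Delta_i$, with Jacobian within $\varepsilon_2$ of $1$ with respect to $\lambda_i$. Apply (6) to $g=\Psi_ig_i\Psi_i^{-1}$ and pull back by $\Psi_i$. This gives $\lambda_{i-1}\Rightarrow_{q_0}g_i^*\lambda_i$. By invariance,
$$\mu\Rightarrow_{q_0}g_1^*\lambda_1\Rightarrow_{q_0}g_1^*g_2^*\lambda_2\Rightarrow_{q_0}\cdots\Rightarrow_{q_0}(g_m\cdots g_1)^*\lambda_m .$$
Lemma 2.3 now proves the claim, with $\lambda=\lambda_m$ and $q=mq_0$. ∎

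**Lemma 3.10.** *There are an integer $q'$ and $\varepsilon'>0$ such that $\mu\Rightarrow_{q'}\nu$ whenever $d_H(\mu,\nu)<\varepsilon'$.*

*Proof.* Write the density of Lemma 3.9 as $\lambda=e^a\mu$. We may assume $a\not\equiv0$, and we put $D=\operatorname{osc}a$. By invariance there is $\varepsilon>0$ such that, for densities $\nu,\nu'$ and diffeomorphisms $\Psi$,
$$\Psi^*\mu=\nu\ \text{ and }\ \sup|\log(\nu'/\nu)-a\circ\Psi|<\varepsilon\quad\text{imply}\quad\nu\Rightarrow_q\nu'.\tag{7}$$

*Step 1: a closed measurable chain.* Repeated use of Lemma 3.4(a) gives functions $S_0=0,S_1,S_2,\dots$ with $|S_j|\le D$. Each $e^{S_j}\mu$ is a probability measure, and $S_j-S_{j-1}$ has law $a_*\mu$ under $e^{S_{j-1}}\mu$.

Choose an integer $m$ with $[-D/m,D/m]\subset a(M)$. For large $N$, redefine
$$S_{N-m+i}=(1-i/m)S_{N-m},\qquad i=1,\dots,m.$$
Then $S_N=S_0$, and we extend $S_0,\dots,S_N$ periodically. All increments take values in $a(M)$.

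On $M\times\mathbb Z/N$, let $\lambda_j$ be the probability measure that equals $Z^{-1}e^{S_{i+j}}\mu$ on the $i$th copy of $M$. The constant $Z=N+O(1)$ does not depend on $j$. The functions $B_j=\log(\lambda_j/\lambda_{j-1})$ satisfy $B_1+\dots+B_N=0$. The law of $B_j$ under $\lambda_{j-1}$ is supported in $a(M)$ and lies within $O(1/N)$ of $a_*\mu$ in total variation.

Fix $N$ so large that $nD/N\le\varepsilon/5$ and that Lemma 3.4(b) provides functions $A_j$ with
$$(A_j)_*\lambda_{j-1}=a_*\mu,\qquad|A_j-B_j|\le\varepsilon/5 .$$
Identify $(M\times\mathbb Z/N,\lambda_0)$ with $(M,\mu)$ by an isomorphism of measure spaces.

*Step 2: a closed smooth chain.* Apply Lemma 3.6 with all $a_j=a$, with $f=0$ and with $R=N\varepsilon/5$. Put
$$b_j^k=a_j^k+H_k(B_j-A_j),\qquad h^k=\frac1N\sum_jb_j^k .$$
Then $b_j^k\to B_j$ and $h^k\to0$ in measure, and $\sup|h^k|\le3\varepsilon/5+o(1)$. Define densities
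$$\mu_j^k\propto\exp\big(b_1^k+\dots+b_j^k-jh^k\big)\mu .$$
They satisfy $\mu_0^k=\mu_N^k=\mu$. By dominated convergence the normalizing constants tend to one, and $\mu_j^k\to\lambda_j$ in total variation.

Property 3 of Lemma 3.6 gives $\Psi_j^k$ with $(\Psi_j^k)^*\mu=\mu_{j-1}^k$ and
$$\sup\big|\log(\mu_j^k/\mu_{j-1}^k)-a\circ\Psi_j^k\big|\le4\varepsilon/5+o(1).$$
For large $k$, (7) therefore applies to every consecutive pair. It still applies to the last pair if $\mu_N^k=\mu$ is replaced by any $\nu$ with $d_H(\mu,\nu)<\varepsilon/10$. Take $q'=Nq$ and $\varepsilon'=\varepsilon/10$. ∎

*Proof of Theorem 3.3.* Write $N=jq'+i$ with $0\le i<q'$, and put $\psi=\varphi\sigma^{-i}$. The densities proportional to $J_\psi^{l/j}\mu$, for $l=0,\dots,j$, lead from $\mu$ to $\psi^*\mu$. Consecutive ones are at $d_H$-distance
$$\|\psi\|/j\le(\|\varphi\|+q'\|\sigma\|)/j.$$
This is less than $\varepsilon'$ if $C_0$ is large. By Lemma 3.10, invariance and Moser's theorem, $\mu\Rightarrow_{jq'}\psi^*\mu$. Hence $\varphi=\psi\sigma^i\in(K\sigma K)^N$. ∎

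## 4. Invariant distances and data processing

Čencov [8] characterized the Fisher–Rao metric through its behavior under Markov kernels. For smooth densities, invariance under diffeomorphisms already singles it out among smooth Riemannian metrics [2]. We now show that, for intrinsic distances, invariance implies monotonicity under Markov kernels without any Riemannian structure.

For two densities put
$$L_{\lambda,\nu}(s)=\max\Big\{\int\chi\,\nu\ \Big|\ 0\le\chi\le1,\ \int\chi\,\lambda=s\Big\},$$
where $\chi$ is measurable. Thus $L_\varphi=L_{\mu,\varphi^*\mu}$. We call a pseudo-distance $d$ *intrinsic* if $d(\lambda,\nu)$ is the infimum of the $d$-lengths of $C^\infty$-continuous paths from $\lambda$ to $\nu$.

**Theorem 4.1 (Data processing).** *Let $d$ be a pseudo-distance on $\mathrm{Dens}(M)$ that is invariant under $\mathrm{Diff}(M)$ and continuous in the $C^\infty$ topology.*

*(a) $d(\lambda,\nu)\to0$ as $d_H(\lambda,\nu)\to0$, uniformly in $\lambda$ and $\nu$.*

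*(b) If $d$ is intrinsic, then $L_{\lambda',\nu'}\le L_{\lambda,\nu}$ implies $d(\lambda',\nu')\le d(\lambda,\nu)$. In particular, $d$ depends only on singular values, and*
$$d(P\lambda,P\nu)\le d(\lambda,\nu)$$
*for every Markov kernel $P$ on $M$ with $P\lambda,P\nu\in\mathrm{Dens}(M)$.*

*Proof.* The function $\ell(\varphi)=d(\mu,\varphi^*\mu)$ is subadditive and vanishes on $K$.

(a) Choose finitely many charts, defined near closed balls $\overline\Omega_1,\dots,\overline\Omega_m$, in which $\mu=dx$ and whose cubes $B_i$ from §3.3 cover $M$. For small $t>0$ there are densities $\beta_{i,t}$ that equal a multiple of $e^{tx_1}dx$ on $\Omega_i$ and converge smoothly to $\mu$ as $t\to0$. Hence
$$\delta(t)=\max_id(\mu,\beta_{i,t})\to0.$$
A diffeomorphism preserving $\beta_{i,t}$ has $\ell\le2\delta(t)$, by the triangle inequality. Lemmas 2.3 and 3.8 then give
$$d(\mu,\nu)\le2m(2n+2)\,\delta(t)$$
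whenever $d_H(\mu,\nu)$ is below a threshold depending on $t$. By Moser's theorem and invariance, the same bound holds at every base point.

(b) Take a path from $\lambda$ to $\nu$ of length at most $d(\lambda,\nu)+\varepsilon$. Given $D>0$, subdivide it so that consecutive points are at $d_H$-distance less than $D$. The consecutive pairs are $\sigma_j$-steps with $\|\sigma_j\|<D$, and $\sum\ell(\sigma_j)\le d(\lambda,\nu)+\varepsilon$.

Choose $\varphi$ with $(\lambda',\nu')\cong(\mu,\varphi^*\mu)$. By (1),
$$L_\varphi\le L_{\lambda,\nu}\le L_{\sigma_N}\circ\dots\circ L_{\sigma_1}.$$
Theorem 3.2 gives
$$d(\lambda',\nu')\le d(\lambda,\nu)+\varepsilon+\ell(\psi),\qquad\|\psi\|\le2(n+1)D.$$
By (a), $\ell(\psi)\to0$ as $D\to0$. Letting also $\varepsilon\to0$ proves monotonicity.

Finally, the adjoint of a Markov kernel preserves the constraint $0\le\chi\le1$. Hence $L_{P\lambda,P\nu}\le L_{\lambda,\nu}$. ∎

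**Remark 2.** Both parts fail on the circle. There the total variation of the function $\log(\nu/\lambda)$ defines an invariant, intrinsic, $C^\infty$-continuous distance that is not controlled by $d_H$.

## 5. Outlook

### 5.1. Short factorizations

By Theorem 2.4, the least number of general diagonal factors that suffices on $\mathbb T^n$ is two or three. We do not know which. We also do not know whether the factor $n+1$ in Theorem 3.2 can be replaced by a constant independent of the dimension. In our proof the dimension enters this bound only through the intersections of skeleta in Lemma 3.6.

### 5.2. Gaussian reference densities

On $\mathbb R^n$ with a standard Gaussian reference density, the special orthogonal group is a subgroup of $K$, so the problems for matrices and for diffeomorphisms can be compared directly. The relative Jacobians of linear maps are then exponentials of quadratic functions. Extending Theorem 3.1 to this setting would require a version of $d_H$ that allows such growth.
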